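# Marginal stability and the optimality of slow decompression in the quadratic mean field model of confluent tissues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urbani's model of the rigidity transition in confluent tissues asks that $\alpha N$ random functions on an $N$-dimensional sphere all take a target value $p_0$. We study its rotationally invariant quadratic version, for every $0<\alpha<1$ and $N\to\infty$. We prove that the ground states are marginally stable throughout the solid phase, and that their limiting density of states follows the conjectured law $D(\omega)\sim\omega^2$. We then show that local relaxation finds states with the ground state energy density. If the target is lowered from a large value in small enough steps, every sequence of downhill moves to local minima tracks the ground state energy and loses rigidity at the thermodynamic threshold, to any prescribed accuracy. Low temperature Langevin dynamics with a slowly decreasing target reaches the same energy in a time independent of $N$. Finally, for every positive target below the threshold, the zero energy set has a connected component that spans phase space. Sudden quenches are not covered by these results.

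## I. INTRODUCTION

A confluent tissue can change from solid to liquid without changing its density. In Vertex and Voronoi models the control parameter is the preferred shape of the cells [2, 3]. On one side of a critical value every cell attains its preferred shape. On the other side the cells are frustrated, and the resulting stresses make the tissue rigid, even though there are fewer constraints than degrees of freedom.

Urbani [1] introduced a mean field model of this mechanism, in which the geometric constraints become random non-linear equations on a high dimensional sphere. For quadratic equations the replica method predicts full replica symmetry breaking (RSB) on both sides of the transition. That work raises two questions.

The first concerns vibrations. The solid is expected to be marginally stable, with a gapless density of states $D(\omega)\sim\omega^2$.

The second concerns preparation. Simulations produce local minima, whereas the thermodynamic calculation describes global ones, and in a glassy landscape the two need not agree. Yet the thresholds measured in [1] are very close. Can greedy relaxation have exactly the thermodynamic threshold?

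We prove the $\omega^2$ law. We also answer the second question positively for slow decompression, meaning that the target is lowered gradually from deep inside the solid phase.

The two results have a common origin. Mechanical stability forces a local minimum to carry a minimal stress, and the stress is the rate at which decompression releases energy. Every stable state therefore loses energy at least as fast as a marginally stable one. We show that no configuration lies below the curve traced by marginal states. Both the ground state and the greedy trajectory are then forced onto this curve.

Section II defines the model, states the results and compares them with earlier work. Section III contains the proofs, with two lemmas deferred to the appendices.

## II. THE MODEL AND THE MAIN RESULTS

### A. The constraint satisfaction problem

Fix $0<\alpha<1$ and let $M=\lfloor\alpha N\rfloor$. We take $x$ on the unit sphere $\mathbb S\subset\mathbb R^N$. Let $J_1,\dots,J_M$ be independent GOE matrices with $\mathbb E(J_\mu)_{ij}^2=(1+\delta_{ij})/(4N)$. For a target $p$, set

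$$h_\mu(x)=\sqrt N\,x^{T}J_\mu x,\qquad H_p(x)=\frac12\sum_{\mu=1}^M(h_\mu(x)-p)^2,\qquad w_p(x)=\frac2N H_p(x).\tag{1}$$

Each $h_\mu$ has covariance $(x\cdot x')^2/2$. This is the case $g(q)=q^2/2$ of [1], with the diagonal couplings kept so that rotational invariance is exact. The average shape index is $\bar h=M^{-1}\sum_\mu h_\mu$.

By the *Hessian* we mean the Riemannian Hessian of $H_p/N$ on $\mathbb S$. It equals that of $H_p$ on the sphere of radius $\sqrt N$. A configuration is *stable* if its Hessian is positive semidefinite, so every local minimum is stable.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$, for some $c>0$ and all large $N$. Distances between spectral laws are Wasserstein-1 distances.

The results are expressed through the function

$$\mathsf p(\tau)=\frac1{\sqrt\alpha\,\tau}\exp\left[-\int_0^\tau\frac{3\alpha\,t(1-t)}{2-3\alpha t^2+\alpha t^3}\,dt\right],\qquad 0<\tau\le1 .\tag{2}$$

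It decreases from $\infty$ to $p_0^*:=\mathsf p(1)$. For $p>p_0^*$, let $\tau$ solve $\mathsf p(\tau)=p$ and put

$$\chi=\frac{\tau}{1-\tau},\qquad W(p)=\frac{1-\alpha\tau^2}{\chi^2}.\tag{3}$$

For $p\le p_0^*$ put $W(p)=0$.

Let $\nu_w$ be the free convolution of a semicircle law of variance $w$ with the Marchenko–Pastur law of rate $\alpha$. Its Stieltjes transform $m(z)=\int(t-z)^{-1}d\nu_w(t)$ solves

$$z=-\frac1m+\frac{\alpha}{1+m}-wm .\tag{4}$$

We will see that its lower edge is $-\Lambda(w)$, where

$$\Lambda(w)=\inf_{m>0}\left[\frac1m-\frac\alpha{1+m}+wm\right].\tag{5}$$

### B. Statement of the results

**Theorem 1 (marginal stability).** *Let $p_0>p_0^*$, and evaluate $\tau,\chi,W$ at $p_0$. Let $\nu^*$ be $\nu_W$ translated by $\Lambda(W)$. For every $\varepsilon>0$ there is $\delta>0$ such that the following hold w.o.p.*

1. *$|\min w_{p_0}-W|\le\varepsilon$.*
2. *At every $x$ with $w_{p_0}(x)\le\min w_{p_0}+\delta$, the spectral law of the Hessian is within $\varepsilon$ of $\nu^*$, and $\bar h$ is within $\varepsilon$ of $p_0-W'(p_0)/(2\alpha)$.*

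*The support of $\nu^*$ starts exactly at $0$. The corresponding density of the frequencies $\omega=\sqrt{\text{eigenvalue}}$ satisfies*

$$D(\omega)=\frac2\pi\sqrt{\frac{\chi^3}{1-\alpha\tau^3}}\;\omega^2\,(1+o(1)),\qquad\omega\to0 .\tag{6}$$

In particular, the smallest Hessian eigenvalue at a ground state tends to zero in probability. As $\delta p=p_0/p_0^*-1\downarrow0$, Eqs. (2) and (3) give $\chi\sim1/\delta p$ and $W\sim(1-\alpha)\,\delta p^2$. The prefactor in (6) then diverges as $\delta p^{-3/2}$.

Next we define a *greedy decompression* with initial target $P$ and step parameter $\sigma$. Start with $p_1=P$ and any configuration $x_1$ that is stable for this target. Given $(p_j,x_j)$, set

$$w_j=w_{p_j}(x_j),\qquad p_{j+1}=\big(1-\sigma\min\{1,\sqrt{w_j}\}\big)\,p_j .\tag{7}$$

Then let $x_{j+1}$ be *any* configuration that is stable for $p_{j+1}$ and satisfies $H_{p_{j+1}}(x_{j+1})\le H_{p_{j+1}}(x_j)$. As in numerical searches for a jamming point, the steps shrink when the energy becomes small.

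**Theorem 2 (greedy decompression).** *Let $\varepsilon>0$. For all sufficiently large $P$ there is $\sigma_0>0$ such that, w.o.p., every greedy decompression with $0<\sigma\le\sigma_0$ satisfies, for all $j$,*

$$W(p_j)-\varepsilon\le w_j\le W\big((1+\varepsilon)p_j\big),\qquad w_{j+1}\le\big(1-\sigma\sqrt{1-\alpha}\big)w_j .$$

*The targets converge to a value $p_\infty$ with $|p_\infty/p_0^*-1|\le\varepsilon$. Every limit point of $(x_j)$ satisfies all the constraints exactly at $p_\infty$.*

The local minima may be chosen by an adversary who knows the disorder. Nothing is assumed about the number of local minima or the barriers between them.

**Theorem 3 (Langevin dynamics).** *Let $p_0>0$ and $\varepsilon>0$. For all sufficiently large $P$ there is $T_0>0$ with the following property. Fix $0<T\le T_0$ and $t_0\ge T^{-3}$. Starting from a uniform point of $\mathbb S$, run the diffusion with generator*

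$$\tfrac1N\big(T\Delta-\nabla H_{p(t)}\cdot\nabla\big),\qquad p(t)=Pe^{-t/t_0},$$

*until the time $t_1$ at which $p(t_1)=p_0$. Then $|w_{p_0}(x_{t_1})-W(p_0)|\le\varepsilon$ with probability tending to one as $N\to\infty$.*

This is ordinary Langevin dynamics at temperature $T$, written on the unit sphere. By Theorem 1, the solid states produced by either protocol have the spectrum and shape index of the ground state, to any prescribed accuracy.

**Theorem 4 (a spanning component).** *Suppose that either $0<p_0<p_0^*$ and $w_*=0$, or $p_0\ge p_0^*$ and $w_*>W(p_0)$. There is $c>0$ such that, w.o.p., there exists a continuous odd map from the sphere $S^{\lfloor cN\rfloor}$ into $\{x:w_{p_0}(x)\le w_*\}$.*

Thus for $0<p_0<p_0^*$ the set of exact solutions has a connected component that contains antipodal points, and hence pairs with every overlap in $[-1,1]$. By the Borsuk–Ulam theorem, this component meets every linear subspace of codimension at most $cN$. Theorems 1 and 4 together identify $p_0^*$ as the SAT/UNSAT threshold. For $\alpha=1/4$, Eq. (2) gives $p_0^*\simeq1.8670$.

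### C. Related work

Random least squares problems on the sphere were studied by Fyodorov and Tublin [4]. The full RSB equations of the present model were solved numerically in [1]. Our trial order parameter in Sec. III B is a solution of those equations by quadrature. Kamali and Urbani derived the dynamical mean field equations [5]. The link between marginality and an $\omega^2$ spectrum was obtained by replica methods for the perceptron in [11].

Kent-Dobias [6] computed the average Euler characteristic of the solution set. For $\alpha=1/4$ this predicts a shattered regime between $1.8660$ and an estimated threshold $1.8672$, and leaves open whether a large component survives there. Theorem 4 shows that a spanning component survives up to the true threshold.

The closest rigorous work is by Montanari and Subag [7]. They computed the edge (5) and analyzed a purpose-built Hessian descent algorithm, following Subag [8]. For this model their differential equation is equivalent to Eq. (12) below, so the bound $\min w_p\le W(p)+o(1)$ is theirs. Their bounds on the satisfiability threshold do not match in general, and their comparison with stochastic gradient descent is numerical. We need the opposite bound on the energy, and we treat physical relaxation protocols. Our proof of Theorem 4 runs their descent step on a whole family of points at once.

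For spherical spin glasses, Sellke related full RSB to the marginal stability of near-optimal states [9]. He also proved that low temperature Langevin dynamics reaches the threshold energy of pure models [10]. Sections III D and III F are in the spirit of these works. They concern Gaussian Hamiltonians, whereas (1) is not Gaussian.

Our lower bound on the energy combines the interpolations of Guerra and of Franz and Leone [12] with Panchenko's ultrametricity theorem [13]. Mourrat [14] used ultrametricity to obtain one-sided bounds in non-convex models. Parisi-type formulas for perceptrons have recently been announced (see the references in [15]); we do not use them.

## III. SOLUTION OF THE MODEL

### A. The Hessian and the stress

Write $u(x)=(x^TJ_\mu x)_{\mu\le M}$, and let $B=B(x)$ be the matrix with rows $(J_\mu x)^T$. Define the residual and the stress by

$$r=\frac{p}{\sqrt N}(1,\dots,1)-u(x),\qquad \lambda=2\,r\cdot u(x),$$

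so that $w=w_p(x)=|r|^2$. Let $\mathcal M(x,r)$ be the compression of $4B^TB-2\sum_\mu r_\mu J_\mu$ to $x^\perp$. Direct computation gives two exact identities:

$$\text{Hessian}=\mathcal M(x,r)+\lambda\,\mathrm{Id},\tag{8}$$

$$w_{(1-\delta)p}(x)=w-\delta\,(2w+\lambda)+\tfrac MNp^2\delta^2 .\tag{9}$$

The same quantity $\lambda$ shifts the spectrum and controls the energy released by decompression.

Let $L$ be the supremum of $|(x^TJ_\mu x')_\mu|$ over unit vectors $x,x'$. A net argument gives $\mathbb EL^2\le C$, and $L\le L_0$ w.o.p. for an absolute constant $L_0$. On this event $\sqrt{w_p}\le\sqrt\alpha\,p+L_0$ everywhere on $\mathbb S$.

**The spectral edge.** Let $w>0$ and denote the right side of (4) by $z(m)$. Its derivative $m^{-2}-\alpha(1+m)^{-2}-w$ is strictly decreasing on $(0,\infty)$. It has a single zero, which for $w=W(p)$ is the number $\chi$ in (3). At this zero,

$$z(\chi)=-\Lambda(w),\qquad z''(\chi)=-2(1-\alpha\tau^3)/\chi^3 .$$

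The inverse of $z:(0,\chi)\to(-\infty,-\Lambda)$ is real analytic and equals the Stieltjes transform near $-\infty$. By analytic continuation, $\nu_w$ has no mass below $-\Lambda$. Near the edge,

$$m(z)=\chi-\sqrt{2(-\Lambda-z)/|z''(\chi)|}+O(|z+\Lambda|).$$

Stieltjes inversion shows that the density of $\nu_w$ at $-\Lambda+t$ is

$$\frac1\pi\sqrt{\frac{\chi^3\,t}{1-\alpha\tau^3}}\,(1+o(1)),\qquad t\downarrow0 .\tag{10}$$

The function $\Lambda$ is increasing and concave, with $\Lambda'(w)=\chi\le w^{-1/2}$. Using $m^{-1}-m^{-2}\le(1+m)^{-1}\le m^{-1}$ in (5), we also get

$$0\le\Lambda(w)-2\sqrt{(1-\alpha)w}\le\frac{\alpha w}{1-\alpha}.\tag{11}$$

**The marginal curve.** Put $S(w)=2w+\Lambda(w)$. By (8) and (9), this is the rate at which a marginal state releases energy. The function $W$ solves

$$p\,W'(p)=S(W(p)).\tag{12}$$

Indeed, for $p>p_0^*$ both sides equal $(1+\chi)\chi^{-2}(2-3\alpha\tau^2+\alpha\tau^3)$, and otherwise both vanish. Since $\sqrt W\ge(1-\tau)^2/\tau$ and $\sqrt\alpha\,\mathsf p(\tau)\le1/\tau$,

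$$\sqrt{W(p)}\ge\sqrt\alpha\,p-2 .\tag{13}$$

Define $G$ on $[0,\infty)$ by $G(W(p))=\ln p$ for $p\ge p_0^*$. Then $G'=1/S$, so $G$ is increasing and concave.

The following lemma is proved in Appendix A. The error in part (b) is proportional to $|r|$, which will allow us to reach exactly zero energy.

**Lemma 1.** *Given $w_{\max},\eta>0$ there is $\kappa>0$ such that, w.o.p., for all $x\in\mathbb S$ and all $r$ with $w=|r|^2\le w_{\max}$:*

*(a) the spectral law of $\mathcal M(x,r)$ is within $\eta$ of $\nu_w$;*

*(b) $\mathcal M(x,r)$ has at least $\kappa N$ eigenvalues that are at most $-\Lambda(w)+\eta\sqrt w$.*

### B. No configuration lies below the marginal curve

**Proposition 2.** *For all $P,\varepsilon>0$, w.o.p. $\min w_p\ge W(p)-\varepsilon$ for every $p\in[0,P]$.*

*Proof.* Since $\sqrt{w_p}$ is 1-Lipschitz in $p$, it suffices to treat one value $p_0>p_0^*$. Let $\chi$ and $W$ be evaluated at $p_0$.

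*Step 1: the trial order parameter.* For $q\in(0,1]$, let $\tau=\tau(q)$ solve $\mathsf p(\tau)=p_0/q$. Then $\tau\sim q/(\sqrt\alpha p_0)$ as $q\to0$. A dot denotes $q\,d/dq$. Equation (2) becomes

$$\dot\tau/\tau=1-k(1-\tau),\qquad k:=\frac{3\alpha\tau^2}{2(1-\alpha\tau^3)} .$$

Define $\ell$ by $\dot\ell=-k\ell$ and $\ell(1)=\chi$, and set

$$y=\frac{k\ell}q,\qquad\rho=\frac{q\ell}\tau,\qquad b=\frac{1-\alpha\tau^2}{\ell^2},\qquad a=qb .$$

These functions extend continuously to $q=0$, with $\ell,\rho>0$. In [1], $\ell$ and $\rho$ are called $\hat\lambda$ and $\hat R$. Differentiation gives $\dot\rho=-k\tau\rho$ and $\dot b=\alpha\tau^2/\ell^2$. Therefore

$$\ell'=-y,\qquad\rho'=-qy,\qquad a'=\ell^{-2},\qquad b(q)=\alpha\int_{[0,q]}\frac{d\xi}{\rho^2},\tag{14}$$

where $\xi$ is the measure $p_0^2\delta_0+q\,dq$ on $[0,1]$. Also $\rho(1)=1+\chi$ and $a(1)=b(1)=W$.

The function $y$ is increasing. To see this, put $j=k(1-\tau)$ and note that

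$$j\le\frac{3\tau^2}{2(1+\tau+\tau^2)}\le\frac\tau2<\frac12 .$$

Hence $k\tau(1-2j)\ge\tau j\ge2j^2$, and

$$\dot y/y=(2+2k\tau)(1-j)-k-1=1-3j+k\tau(1-2j)\ge(1-j)(1-2j)>0 .$$

*Step 2: the cost of one constraint.* Define

$$U(R)=\frac\alpha2\int\frac{\max(q^2,R^2)-1}{\rho(q)^2}\,d\xi(q),\qquad c_0=\frac W2-\alpha\int\frac{d\xi}\rho .$$

The function $U$ is convex on $[-1,1]$, with $U(1)=0$ and $U'=a$ on $[0,1]$.

We use the standard perturbation $Y=N^{1/4}\sum_{n\ge1}2^{-n}\theta_nY_n$. Here the $Y_n$ are independent centered Gaussian fields with covariance $(x\cdot x')^n$, and the $\theta_n$ are independent and uniform on $[1,2]$. By Jensen's inequality, adding $Y$ changes an expected log-partition function by $O(\sqrt N)$. Appendix B proves the following bound.

**Lemma 3.** *Fix $\beta>0$. Let $\mathcal G$ be any probability measure on $\mathbb S$, and let $\langle\cdot\rangle$ denote the average for the probability measure proportional to $e^Yd\mathcal G$. Let $h$ be an independent copy of $h_1$, and $R$ the overlap of two replicas. Then, uniformly in $\mathcal G$,*

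$$\alpha\,\mathbb E\ln\big\langle e^{-\beta(h-p_0)^2/2}\big\rangle\le\beta c_0-\frac{\beta^2}2\,\mathbb E\langle U(R)\rangle+o(1).$$

*Step 3: interpolation.* Let $\tilde y$ be a positive increasing step function on $[0,1)$, uniformly close to $y$, and take $\beta>\sup\tilde y$. Let $(v_\gamma)$ be the Ruelle probability cascade whose overlap $Q$ has distribution function $\tilde y/\beta$ on $[0,1)$ and its remaining mass at $1$. Let $Z_\gamma\in\mathbb R^N$ have independent Gaussian coordinates with covariance $a(Q_{\gamma\gamma'})$. For $n_t$ Poisson with mean $\alpha Nt$, set

$$\varphi(t)=\frac1N\mathbb E\ln\sum_\gamma v_\gamma\int\exp\Big[-\frac\beta2\sum_{\mu\le n_t}(h_\mu-p_0)^2+\beta\sqrt{N(1-t)}\,Z_\gamma\cdot x+Y\Big]dx ,$$

where $dx$ is normalized. One constraint changes the expected logarithm by $O(1)$. Hence $\varphi(1)=N^{-1}\mathbb E\ln\mathcal Z+o(1)$, where $\mathcal Z=\int e^{-\beta H_{p_0}}dx$.

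Differentiating the Poisson weights and integrating by parts in $Z$ gives

$$\varphi'(t)=\alpha\,\mathbb E\ln\big\langle e^{-\beta(h-p_0)^2/2}\big\rangle_t-\frac{\beta^2}2\big[W-\mathbb E\langle a(Q)R\rangle_t\big].$$

We apply Lemma 3 conditionally on everything except $Y$ and $h$. By convexity,

$$a(Q)R-U(R)\le Qa(Q)-U(Q)=W-\int_Q^1qa'(q)\,dq .$$

The law of $Q$ under $\mathbb E\langle\cdot\rangle_t$ is that of the original cascade, by its invariance under such tilts [13, Theorem 4.4]. Therefore

$$\varphi'(t)\le\beta c_0-\frac\beta2\int_0^1\tilde y\,q\,a'\,dq+o(1).$$

At $t=0$ we use $2\sqrt N\,Z_\gamma\cdot x\le N/\chi+\chi|Z_\gamma|^2$ and the Gaussian formula (B1), with $\Delta_1=-1/(\beta\chi)$. This gives

$$\varphi(0)\le\frac\beta2\left[\frac1\chi+\int_0^1\frac{a'(q)\,dq}{\chi^{-1}-\int_q^1\tilde y\,a'}\right]+o(1).$$

Since $ya'=(1/\ell)'$, the denominator converges uniformly to $1/\ell(q)>0$ as $\tilde y\to y$. Similarly, $\int yqa'=1/\chi-\int1/\ell$. For all large $\beta$ we obtain

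$$\limsup_{N\to\infty}\frac{\mathbb E\ln\mathcal Z}{\beta N}\le\frac W2-\alpha\int\frac{d\xi}\rho+\int_0^1\frac{dq}\ell=-\frac W2 .\tag{15}$$

The last equality follows from (14) by integration by parts:

$$\alpha\int\frac{d\xi}{\rho}=(1+\chi)W+\int_0^1ya\,dq,\qquad\int_0^1\frac{dq}\ell=\int_0^1\ell a'\,dq=\chi W+\int_0^1ya\,dq .$$

*Step 4: zero temperature.* Let $f=\min\sqrt{w_{p_0}}$. A cap of radius $\delta<1$ has measure at least $(\delta/3)^N$, so

$$N^{-1}\ln\mathcal Z\ge-\tfrac\beta2(f+2L\delta)^2+\ln(\delta/3).$$

Insert this in (15), and let $\beta\to\infty$ and then $\delta\to0$. We get $\liminf\mathbb Ef^2\ge W$. Finally, $f$ is an $O(N^{-1/2})$-Lipschitz function of the underlying standard Gaussian variables. Gaussian concentration completes the proof. ∎

### C. The SAT/liquid phase

*Proof of Theorem 4.* In both cases of the theorem, $G(w_*)>\ln p_0$. For $\theta<1$ and $p\ge p_0$, define an envelope $\bar w(p)$ by

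$$G(\bar w(p))=G(w_*)+\theta\ln(p/p_0),\qquad\text{so that}\quad p\,\bar w'=\theta S(\bar w).$$

By (13), we can take $P$ large and then $\theta$ close to $1$ so that $\bar w(P)\ge(\sqrt\alpha P+L_0)^2$. Apply Lemma 1 with $w_{\max}=\bar w(P)$ and a small $\eta$, and let $d=\lfloor\kappa N\rfloor-2$.

Call a map $\Gamma:S^d\to\mathbb S$ *admissible at $p$* if it is odd and Lipschitz and satisfies $w_p\circ\Gamma\le\bar w(p)$. Any equatorial embedding is admissible at $P$. Given a map admissible at $p>p_0$, we construct one admissible at $(1-\delta)p$, where

$$\delta=\min\{\sigma\sqrt{\bar w},\,1-p_0/p\},\qquad\bar w=\bar w(p),$$

and $\sigma$ is a small constant.

*Choice of directions.* We claim that there is an odd Lipschitz unit field $v(s)$, orthogonal to $x=\Gamma(s)$, such that

$$v^T\mathcal Mv\le-\Lambda(w)+2\eta\sqrt{\bar w},\qquad|r\cdot Bv|\le\delta^{3/2}.\tag{16}$$

Let $e$ be the projection of $B^Tr$ on $x^\perp$. Let $\Pi(s)$ be the positive part of the operator

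$$\big(-\Lambda(w)+2\eta\sqrt{\bar w}\big)\mathrm{Id}-\mathcal M-A\,ee^T$$

on $x^\perp$, extended by zero to $\mathbb R^N$. For $A$ large, every unit vector in its range satisfies (16). The map $\Pi$ is even and Lipschitz. Its rank is at least $d+1$, by Lemma 1(b) and interlacing.

Take a standard Gaussian $N\times(d+1)$ matrix $\Xi$, with $N$ fixed. By compactness, the $(d+1)$-th largest eigenvalue of $\Pi(s)$ is bounded away from zero. Hence $\mathbb P(|\Pi(s)\Xi s|\le t)=O(t^{d+1})$ uniformly in $s$. Since $S^d$ has $t$-nets of size $O(t^{-d})$, the Lipschitz field $\Pi(s)\Xi s$ almost surely has no zero. Normalizing it gives $v$.

*The step.* Move $x$ to $x'=\sqrt{1-\delta}\,x+\sqrt\delta\,v$. The residual at the new target is

$$r'=(1-\delta)r-2\sqrt{\delta(1-\delta)}\,Bv-\delta\,u(v).$$

The first bound in (16) implies $|Bv|^2\le C\sqrt{\bar w}$. Here and below, $C$ is independent of $N$, $\sigma$ and the step. Expanding the square gives

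$$|r'|^2\le w-\delta S(w)+(2\eta+C\sqrt\sigma)\,\delta\sqrt{\bar w}.$$

The function $w-\delta S(w)$ is convex and vanishes at $0$. For small $\sigma$ it is positive at $\bar w$, so its maximum on $[0,\bar w]$ is attained there. By (11), if $\eta$ and $\sigma$ are small enough compared with $1-\theta$, then

$$|r'|^2\le\bar w-\frac{\theta\delta}{1-\delta}S(\bar w)\le\bar w\big((1-\delta)p\big).$$

The new map is therefore admissible.

*Iteration.* If $w_*>0$, we reach $p_0$ in finitely many steps. If $w_*=0$ and the iteration does not terminate, then $\bar w$ decreases geometrically, because $d\sqrt{\bar w}/d\ln p\ge\theta\sqrt{1-\alpha}$. The targets converge to $p_0$, and the displacements $|x'-x|\le2\sqrt\delta$ are summable. The maps thus converge uniformly to a continuous odd map into $\{w_{p_0}=0\}$. ∎

### D. The UNSAT/solid phase: density of states and shape index

*Proof of Theorem 1.* Proposition 2 and Theorem 4 give the first statement. They also show that, w.o.p., every $x$ in the second statement has $|w-W|\le2\delta$.

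Evaluate the energy of this same $x$ at the two targets $(1\mp\sqrt\delta)p_0$. By Proposition 2 it is at least $W((1\mp\sqrt\delta)p_0)-\delta$. Using (9), (12) and the smoothness of $W$ near $p_0$,

$$w\mp\sqrt\delta\,(2w+\lambda)\ge W\mp\sqrt\delta\,S(W)-C\delta .$$

The two signs together give

$$|\lambda-\Lambda(W)|\le C\sqrt\delta .\tag{17}$$

By (8) and Lemma 1(a), the spectral law of the Hessian is close to $\nu^*$. Equation (6) follows from (10) with $t=\omega^2$. For the shape index, combine (12) and (17) with the identity

$$2w+\lambda=2\,\tfrac MN\,p_0\,(p_0-\bar h).\qquad∎$$

### E. Greedy decompression

*Proof of Theorem 2.* Apply Lemma 1 with $w_{\max}=(P+L_0)^2$. By (8) and Lemma 1(b), every stable configuration satisfies

$$\lambda\ge\Lambda(w)-\eta\sqrt w .$$

Write $\delta_j=\sigma\min\{1,\sqrt{w_j}\}$. Relaxation does not increase the energy, so (9) gives

$$w_{j+1}\le w_j-\delta_j\big[S(w_j)-(\eta+\sigma P^2)\sqrt{w_j}\,\big].$$

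Fix $\theta\in(1/2,1)$. By (11), for small enough $\eta$ and $\sigma_0$,

$$w_{j+1}\le w_j-\frac{\theta\delta_j}{1-\delta_j}\,S(w_j).\tag{18}$$

Since $\delta_jS(w_j)\ge2\sigma\sqrt{1-\alpha}\,w_j$, this proves the geometric decay.

By concavity of $G$, Eq. (18) implies $G(w_{j+1})\le G(w_j)-\theta\ln(p_j/p_{j+1})$. This also holds when $w_j=0$, since then the target and the energy no longer change. By (13), $G(w_1)\le\ln(P+C)$, with $C$ depending only on $\alpha$. Summing over the steps,

$$\ln p_0^*\le G(w_j)\le\ln(P+C)-\theta\ln(P/p_j).$$

In particular $\ln(P/p_j)\le2\ln[(P+C)/p_0^*]$. Substituting this back gives

$$G(w_j)-\ln p_j\le\frac CP+2(1-\theta)\ln\frac{P+C}{p_0^*}.$$

Choose $P$ large, and then $\theta$ close to $1$, so that the right side is at most $\ln(1+\varepsilon)$. Then $(1+\varepsilon)p_j\ge p_0^*$ and $w_j\le W((1+\varepsilon)p_j)$.

Proposition 2 gives the lower bound on $w_j$, with an arbitrarily small error. Since $w_j\to0$, it also makes $W(p_\infty)$ arbitrarily small, so $p_\infty\le(1+\varepsilon)p_0^*$. The claim about limit points follows by continuity. ∎

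### F. Langevin dynamics

We show that a slowly driven system spends almost all its time at nearly stable configurations. The comparison with the marginal curve then applies on average.

*Proof of Theorem 3.* Fix the disorder in the event where $L\le L_0$ and the conclusions of Lemma 1 and Proposition 2 hold. Let $K=w/2$ and $T\le1$. The covariant derivatives of $K$ up to third order have operator norm at most $C$. Constants may depend on $P$, but not on $N$, $T$ or $t_0$.

Let $\varrho$ be the density of $x_t$ relative to the uniform measure, and let $\langle\cdot\rangle$ be the corresponding average. Set

$$j=\nabla K+\frac TN\nabla\ln\varrho,\qquad I=\langle|j|^2\rangle,\qquad F=\langle w\rangle+\frac{2T}N\langle\ln\varrho\rangle .$$

The Fokker–Planck equation is $\partial_t\varrho=\operatorname{div}(\varrho j)$. In the slow time $s=t/t_0\in[0,\ln(P/p_0)]$, it gives, together with (9),

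$$\frac{dF}{ds}=-2t_0I-\langle2w+\lambda\rangle .\tag{19}$$

Since $F\ge0$ and $F(0)\le C$, we have $F\le C$ and $\int I\,ds\le C/t_0\le CT^3$.

*Step 1: $w$ is close to $F$.* For every smooth vector field $X$, integration by parts gives

$$\langle\nabla K\cdot X\rangle=\frac TN\langle\operatorname{div}X\rangle+\langle j\cdot X\rangle .\tag{20}$$

Taking $X=\nabla K$ yields $\langle|\nabla K|^2\rangle^{1/2}\le\sqrt I+C\sqrt T$.

On a compact manifold with nonnegative Ricci curvature, the HWI inequality [16] bounds the relative entropy by the diameter times the square root of the Fisher information. Thus $\langle\ln\varrho\rangle\le\pi\langle|\nabla\ln\varrho|^2\rangle^{1/2}$, and

$$0\le F-\langle w\rangle\le C(\sqrt I+\sqrt T).$$

The variance of $w$ tends to zero as $N\to\infty$ at fixed $T,t_0$, uniformly in $t\le t_1$. Indeed, let $\psi_{t'}(x)=\mathbb E[w_{p(t)}(x_t)\mid x_{t'}=x]$ for $t'\le t$. The Bochner formula and the maximum principle give $|\nabla\psi_{t'}|\le Ce^{Ct_1}$. The martingale $\psi_{t'}(x_{t'})$ therefore has quadratic variation $O(1/N)$. Its initial value has variance $O(1/N)$, by the Poincaré inequality on $\mathbb S$. Hence

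$$\langle|w-F|\rangle\le C(\sqrt I+\sqrt T)+o(1).\tag{21}$$

*Step 2: unstable configurations are rare.* Let $\mathcal U=\{\lambda\le\Lambda(w)-2\eta\}$. By (8) and Lemma 1(b), applied with accuracy $\eta/\sqrt{w_{\max}}$, the Hessian on $\mathcal U$ has at least $\kappa N$ eigenvalues at most $-\eta$.

Choose a smooth $\phi$ with values in $[0,1]$, compactly supported in $(-\infty,0)$ and equal to $1$ on $[-C,-\eta]$. Put $\Pi=\phi(\operatorname{Hess}K)$. The Fourier representation of $\phi$ shows that the derivative of $\Pi$ in any unit direction has operator norm at most $C_\eta$. For $X=\Pi\nabla K$ we therefore have

$$\frac1N\operatorname{div}X\le\frac1N\operatorname{tr}(\Pi\operatorname{Hess}K)+C_\eta|\nabla K|\le-\kappa\eta\,\mathbf 1_{\mathcal U}+C_\eta|\nabla K| .$$

The left side of (20) is nonnegative for this $X$. It follows that

$$\langle\mathbf 1_{\mathcal U}\rangle\le C_\eta\big(\sqrt T+\sqrt I/T\big).\tag{22}$$

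*Step 3: comparison.* The function $S$ is $\frac12$-Hölder on bounded sets. Equations (19), (21) and (22) give $dF/ds\le-S(F)+\mathcal E(s)$, where $\mathcal E\ge0$ and

$$\int\mathcal E\,ds\le C\eta+C_\eta T^{1/4}+o(1).$$

Let $V=(F-W(Pe^{-s}))_+$. By (12) and the monotonicity of $\Lambda$, we have $V'\le-2V+\mathcal E$ almost everywhere. By (13), $V(0)\le C_0P$ with $C_0$ independent of $P$. At the final time, therefore,

$$\langle w\rangle\le F\le W(p_0)+\frac{C_0p_0^2}P+C\eta+C_\eta T^{1/4}+o(1).$$

Choose $P$ large, then $\eta$ small, then $T_0$ small. The variance bound of Step 1 turns this into an upper bound in probability. Proposition 2 gives the lower bound. ∎

## IV. DISCUSSION AND CONCLUSIONS

In the quadratic model, marginal stability determines the equation of state of the solid. Equation (12) says that the stress takes the smallest value compatible with stability. Integrating it gives the energy, the shape index and the rigidity threshold. The same stability bound explains why slow decompression stays at the ground state energy density: no local minimum can release energy more slowly than the ground state does.

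Several questions remain open. The argument has a direction, and it says nothing about raising the target from the liquid side. It also does not cover a sudden quench from a random configuration at fixed target, whose threshold may be different. Theorem 4 does not show that the spanning component is unique or that it carries most of the volume. Equation (6) takes $N\to\infty$ before $\omega\to0$, so it does not describe the finite size statistics of the lowest modes.

The results suggest a numerical test in Vertex and Voronoi models. If the mean field mechanism carries over, the rigidity point reached by slowly changing the target from deep in the solid should depend only weakly on the minimization algorithm.

## Appendix A: Proof of Lemma 1

*(a)* Fix $(x,r)$. The restriction of $2B$ to $x^\perp$ has independent Gaussian entries of variance $1/N$. It is independent of the compression of $2\sum_\mu r_\mu J_\mu$, which is a GOE matrix with off-diagonal variance $w/N$. By asymptotic freeness [17, Sec. 5.4], the spectral law of $\mathcal M$ converges to $\nu_w$ in probability.

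Replace the restriction of $B$ by its Frobenius projection on the convex set of matrices of norm at most $L_0$. This changes nothing when $L\le L_0$. By the Hoffman–Wielandt inequality, the distance from the spectral law to $\nu_w$ is then a $C/N$-Lipschitz function of standard Gaussian variables. It exceeds $\eta/2$ with probability at most $e^{-cN^2}$.

Take a union bound over a fine net of pairs $(x,r)$, with $e^{O(N)}$ elements and a bounded number of values of $|r|$. When $L\le L_0$, the eigenvalues of $\mathcal M$ are uniformly Lipschitz in $(x,r)$. The law $\nu_{|r|^2}$ is Lipschitz in $r$ as well. The estimate therefore extends to all pairs.

*(b)* Fix a small $f_0>0$. For $w\in[f_0^2,w_{\max}]$, Eq. (10), continuity and compactness give a uniform positive lower bound on the mass of $\nu_w$ within $\eta f_0/4$ of its edge. Part (a), with a sufficiently fine accuracy, proves (b) in this range, with $\eta/2$ in place of $\eta$ and some constant $\kappa_0$.

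Now let $r=f\hat r$ with $0\le f<f_0$ and $|\hat r|=1$. Put $\hat J=\sum_\mu\hat r_\mu J_\mu$. Apply the case already proved to $f_0\hat r$, and use (11). This gives a subspace of $x^\perp$ of dimension at least $\kappa_0N$ whose unit vectors satisfy

$$|Bv|^2\le Cf_0,\qquad2v^T\hat Jv\ge2\sqrt{1-\alpha}-\eta/2 ,$$

with $C$ independent of $f_0$.

The law $\nu_0$ has an atom of mass $1-\alpha$ at zero and no other mass below $(1-\sqrt\alpha)^2$. The kernel of $B$ in $x^\perp$ has dimension at least $N-1-M$. By (a), the matrix $\mathcal M(x,0)$ therefore has at most $\kappa_0N/2$ eigenvalues in $(0,\frac12(1-\sqrt\alpha)^2)$.

Intersect our subspace with the orthogonal complement of the corresponding eigenvectors. Its unit vectors are then within $C\sqrt{f_0}$ of the kernel. Projecting on the kernel gives a subspace of dimension at least $\kappa_0N/2$ on which

$$\mathcal M(x,r)\le-f\big(2\sqrt{1-\alpha}-\eta/2-C\sqrt{f_0}\big).$$

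By (11), the right side is at most $-\Lambda(f^2)+\eta f$ if $f_0$ was chosen small enough. ∎

## Appendix B: Cascades and the proof of Lemma 3

**A Gaussian formula.** Consider a finite Ruelle cascade with overlap values $0=q_0<\dots<q_n\le1$ and overlap distribution function $\zeta$. Let $Z_\gamma$ be a centered Gaussian field with covariance $c(Q_{\gamma\gamma'})$, where $c$ is increasing and $C^1$ with $c(0)=0$. Let $\mathbb E'$ average over an independent centered Gaussian $Z'$ of variance $c(1)-c(q_n)$. If $\Delta(q)=\Delta_1+\int_q^1\zeta c'$ has no zero on $[0,1]$, then

$$\mathbb E\ln\sum_\gamma v_\gamma\,\mathbb E'\exp\Big[-\frac{(Z_\gamma+Z'-p)^2}{2\Delta_1}\Big]=-\frac{p^2}{2\Delta(0)}-\frac12\int_0^1\frac{c'(q)}{\Delta(q)}\,dq .\tag{B1}$$

Indeed, the left side is computed by applying $X\mapsto\zeta^{-1}\ln\mathbb Ee^{\zeta X}$ to the Gaussian increments, one level at a time [13, Theorem 2.9]. When $\Delta_1<0$, one first truncates the exponent and uses monotone convergence. For an increment $z$ of variance $v$,

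$$\frac1\zeta\ln\mathbb E\,e^{-\zeta(h+z)^2/(2\Delta)}=-\frac{h^2}{2(\Delta+\zeta v)}-\frac12\int_0^v\frac{dt}{\Delta+\zeta t}.$$

Iterating gives (B1). With $N$ independent coordinates the result is multiplied by $N$.

**The Ghirlanda–Guerra identities.** Let $R_{ll'}$ be the overlaps of independent replicas, and let $\Phi$ be a bounded function of the overlaps of the first $k$ replicas. The identities state that, for all $k\ge2$ and $n\ge1$,

$$k\,\mathbb E\langle\Phi R_{1,k+1}^n\rangle=\mathbb E\langle\Phi\rangle\,\mathbb E\langle R_{12}^n\rangle+\sum_{l=2}^k\mathbb E\langle\Phi R_{1l}^n\rangle .\tag{B2}$$

We use the following consequence of ultrametricity [13, Theorems 2.13–2.17]. Suppose that a limit in law of overlap arrays satisfies (B2). Then $R_{12}\ge0$ almost surely. Moreover, its off-diagonal array is the limit in law of those of any sequence of finite cascades whose overlap laws converge to the law of $R_{12}$.

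The perturbation $Y$ enforces (B2) uniformly in $\mathcal G$, by the argument of [13, Theorem 3.2], which we recall. Let $s=N^{1/4}$, and take expectations at fixed $\theta$. The function $\psi=\ln\int e^Yd\mathcal G$ is convex in $\theta_n$. For $\theta_n\in[0,3]$ it satisfies $\operatorname{Var}\psi\le Cs^2$ and $|\mathbb E\psi'|\le Cs^2$.

It follows that $\int_1^2\mathbb E\psi''\,d\theta_n\le Cs^2$. Comparing $\psi'$ with difference quotients of step $s^{-1/2}$ gives $\int_1^2\mathbb E|\psi'-\mathbb E\psi'|\,d\theta_n\le Cs^{3/2}$. Together these bounds give

$$\int_1^2\mathbb E\big\langle|Y_n-\mathbb E\langle Y_n\rangle|\big\rangle\,d\theta_n\le C_n\sqrt s .$$

Gaussian integration by parts in $\mathbb E\langle\Phi Y_n(x^1)\rangle$ now yields (B2), with an error whose absolute value has $\theta$-average $O(s^{-1/2})$. No constant depends on $\mathcal G$.

**Proof of Lemma 3.** Suppose that the bound fails by a fixed amount along a sequence $\mathcal G_N$. Both sides are bounded uniformly in $\theta$. We can therefore choose parameters $\theta^{(N)}$ for which it still fails by a fixed amount, while the errors in (B2) tend to zero for all monomials $\Phi$. Pass to a subsequence along which the overlap array converges in law. Let $R\ge0$ have the limiting law of $R_{12}$.

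Put $\mathcal W=\langle e^{-\beta(h-p_0)^2/2}\rangle\in(0,1]$. Each moment of $\mathcal W$ is the expectation of a bounded continuous function of finitely many off-diagonal overlaps. By Jensen's inequality, $0\le-\ln\mathcal W\le\frac\beta2\langle(h-p_0)^2\rangle$, so $\ln\mathcal W$ is bounded in $L^2$. Thus $\mathbb E\ln\mathcal W$ is continuous in the law of the overlap array.

The same statements hold, with the same functions, for the cascade average in (B1) with $c(q)=q^2/2$ and $\Delta_1=1/\beta$. Approximation by finite cascades gives

$$\lim\mathbb E\ln\mathcal W=-\frac12\int\frac{d\xi(q)}{\Delta(q)},\qquad\Delta(q)=\frac1\beta+\frac12\,\mathbb E\big[1-\max(q^2,R^2)\big].$$

Now use the tangent inequality $1/\Delta\ge2\beta/\rho-\beta^2\Delta/\rho^2$, together with $\alpha\int\rho^{-2}d\xi=W$ from (14). The result is

$$\alpha\lim\mathbb E\ln\mathcal W\le\beta c_0-\frac{\beta^2}2\,\mathbb EU(R),$$

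which contradicts the assumed failure. ∎
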